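# A short proof of the optimality of Thompson Sampling for gain estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller and Rojas modelled the search for the peak gain of a linear system as a bandit with bivariate Gaussian outcomes of unknown mean and variance, in which arms are ranked by the norm of their mean. They showed that Thompson Sampling with a flat prior is asymptotically optimal. We give a short, self-contained proof of this theorem. The hard step is to bound the number of rounds in which the best arm is underestimated. We do this by bounding the posterior density on one small disc, after which the singular factor cancels and the remaining integral equals $n!$. The proof also gives an explicit finite-time bound.

## 1 INTRODUCTION

Robust control design requires a bound on the largest gain, or $\mathcal H_\infty$-norm, of the modelling error [1]. This gain can be sought experimentally, by applying one sinusoid at a time and choosing each frequency from the data gathered so far. Müller and Rojas [2] treated the frequencies as the arms of a bandit. Their main result [2, Theorem 1] is that the regret of Thompson Sampling (TS) [3] matches a lower bound of Burnetas–Katehakis type [4].

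The difficulty comes from the unknown variance. The first outcomes of the best arm may lie close to each other but far from their mean. The posterior is then concentrated in the wrong place, and TS neglects the arm for a time of order $1/p$, where $p$ is the probability of drawing a good posterior sample. One must show that the odds $(1-p)/p$ have expectations that are summable over the sample size.

**Our contributions:** This note provides

1. an elementary bound on that sum (Lemma 3), which uses neither the geometry of the norm nor any estimate of Student tails;
2. a complete proof of [2, Theorem 1] for the same model, prior and algorithm, relying on no lemma of [2];
3. a finite-time bound with explicit constants, which does not need the best arm to be unique.

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 contains the two estimates we need, Section 5 proves the theorem, and Section 6 concludes.

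### 1.1 Related work

The closest earlier argument is that of Honda and Takemura [5], for scalar Gaussian arms. They bound the expected odds by splitting them into four terms. This takes large-deviation bounds for both sufficient statistics, Stirling-type bounds on a ratio of gamma functions, upper and lower bounds on Student tails, and a two-variable substitution leading to a beta integral [5, Lemmas 3–5 and 8]. Reducing the bivariate problem to the scalar one by projection would inherit all these steps. The proof in [2] adapts the decomposition of [5] to the plane. It rests on three supplementary lemmas, in addition to those of its main text, and has a remainder $\mathrm O(\epsilon^{-6})$ in the slack parameter $\epsilon$. (We did not have access to that supplement, so our step-by-step comparison is with [5].)

Lemma 3 below has two cases: one is the binomial theorem and the other is a single elementary integral. It needs none of the tools just listed, and its remainder is $\mathrm O(\epsilon^{-4})$.

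The surrounding steps are known, and we reprove them for completeness. The reduction to posterior odds is due to Agrawal and Goyal [6]; see also [7, Theorem 36.2]. The classification of rounds and the treatment of suboptimal arms follow [5] and [2], and our Lemmas 1 and 2 correspond to [2, Lemmas 2–4]. Within Lemma 3, extracting an exponential factor by shifting an integration variable is an idea from [5]. Restricting a posterior integral to a small ball is a standard Bayesian device, used for TS in [8]. Our additions are the placement of the disc, which makes the cancellation exact, and the direct bound on the odds when the sample mean is accurate.

Later analyses concern other algorithms: a version of TS that spreads power over several arms [9], a version that compares samples with the best empirical mean [10], one with a truncated variance estimate [11], and a nonparametric one for risk functionals [12].

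## 2 MODEL SETUP AND PROBLEM STATEMENT

There are $K$ arms with unknown parameters $\boldsymbol\mu_k\in\mathbb R^2$ and $\sigma_k>0$. The $i$-th play of arm $k$ returns

$$X_{k,i}\sim\mathcal N(\boldsymbol\mu_k,\sigma_k^2\boldsymbol I_2/2),$$

and the variables $X_{k,i}$, $1\le k\le K$, $i\ge1$, are independent. In gain estimation, $\boldsymbol\mu_k$ holds the real and imaginary parts of the frequency response at the $k$-th frequency, and $\sigma_k^2$ is the noise power there.

We label the arms so that $\|\boldsymbol\mu_1\|=\max_k\|\boldsymbol\mu_k\|$, and set $\Delta_k:=\|\boldsymbol\mu_1\|-\|\boldsymbol\mu_k\|$. Let $k(t)$ be the arm played at round $t$, and $N_k(t)$ the number of plays of arm $k$ in rounds $1,\dots,t$. Let $\mathcal F_t$ be generated by the arms and outcomes before round $t$. The expected regret is

$$\mathbb E\{R(T)\}=\sum_{k:\Delta_k>0}\Delta_k\,\mathbb E\{N_k(T)\}.\tag{1}$$

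For a fixed sample size $n\ge3$, define

$$\bar{\boldsymbol x}_{k,n}:=\frac1n\sum_{i=1}^nX_{k,i},\qquad S_{k,n}:=\sum_{i=1}^n\|X_{k,i}-\bar{\boldsymbol x}_{k,n}\|^2,\qquad D_{k,n}:=\|\bar{\boldsymbol x}_{k,n}-\boldsymbol\mu_k\|.$$

The only result we import is the classical theorem on normal samples [13, Chapter 29], applied to each coordinate. It states that $\bar{\boldsymbol x}_{k,n}\sim\mathcal N(\boldsymbol\mu_k,\sigma_k^2\boldsymbol I_2/(2n))$ and $2S_{k,n}/\sigma_k^2\sim\chi^2_{2(n-1)}$, independently. Hence the pair $(nD_{k,n}^2/\sigma_k^2,\ S_{k,n}/\sigma_k^2)$ has density

$$\mathrm e^{-y}\cdot\frac{s^{n-2}\mathrm e^{-s}}{(n-2)!},\qquad y,s>0.\tag{2}$$

We write $B(\boldsymbol z,r)$ for the closed disc with centre $\boldsymbol z$ and radius $r$.

## 3 THOMPSON SAMPLING

As in [2], the pairs $(\boldsymbol\mu_k,\sigma_k^2)$ receive independent flat priors on $\mathbb R^2\times(0,\infty)$.

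**Lemma 1** *After $n\ge3$ plays of arm $k$, the posterior density of its mean is*

$$\rho_{k,n}(\boldsymbol m)=\frac{n(n-2)\,S_{k,n}^{\,n-2}}{\pi\,\big(S_{k,n}+n\|\boldsymbol m-\bar{\boldsymbol x}_{k,n}\|^2\big)^{n-1}},\tag{3}$$

*and, for every $\delta\ge0$,*

$$\int_{\|\boldsymbol m-\bar{\boldsymbol x}_{k,n}\|\ge\delta}\rho_{k,n}(\boldsymbol m)\,d\boldsymbol m=\left(1+\frac{n\delta^2}{S_{k,n}}\right)^{-(n-2)}.\tag{4}$$

*Proof:* The rule for choosing arms does not involve the parameters. The likelihood of mean $\boldsymbol m$ and variance parameter $v$ is therefore proportional to $v^{-n}\mathrm e^{-Q/v}$, where

$$Q=\sum_{i=1}^n\|X_{k,i}-\boldsymbol m\|^2=S_{k,n}+n\|\boldsymbol m-\bar{\boldsymbol x}_{k,n}\|^2.$$

Integrating over $v>0$ gives $(n-2)!\,Q^{-(n-1)}$. In polar coordinates,

$$\int_{\|\boldsymbol m-\bar{\boldsymbol x}_{k,n}\|\ge\delta}\frac{d\boldsymbol m}{Q^{n-1}}=\int_\delta^\infty\frac{2\pi r\,dr}{(S_{k,n}+nr^2)^{n-1}}=\frac{\pi}{n(n-2)(S_{k,n}+n\delta^2)^{n-2}}.$$

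Dividing by the value at $\delta=0$ gives both claims. ∎

The posterior is proper only for $n\ge3$. The first $3K$ rounds, which are also set aside in the proof in [2], are thus used for initialization.

**Algorithm 1** Thompson Sampling

1. Play every arm three times.
2. At each round $t>3K$, draw $\tilde{\boldsymbol\mu}_k(t)\sim\rho_{k,N_k(t-1)}$ for $k=1,\dots,K$, independently given $\mathcal F_t$, and play $k(t)=\arg\max_k\|\tilde{\boldsymbol\mu}_k(t)\|$.

## 4 CONCENTRATION INEQUALITIES

The first estimate is routine and will serve for the suboptimal arms.

**Lemma 2** *For $\epsilon>0$, let $\mathcal G_{k,n}:=\{D_{k,n}\le\epsilon,\ S_{k,n}\le n\sigma_k(\sigma_k+\epsilon)\}$. Then*

$$\sum_{n\ge3}\mathrm P\{\mathcal G_{k,n}^c\}\le\frac{3\sigma_k^2}{\epsilon^2}.$$

*Proof:* Put $\eta:=\epsilon/\sigma_k$ and $\lambda:=\eta/(1+\eta)$. By (2), $\mathrm P\{D_{k,n}>\epsilon\}=\mathrm e^{-n\eta^2}$ and $\mathbb E\{\mathrm e^{\lambda S_{k,n}/\sigma_k^2}\}=(1+\eta)^{n-1}$. Markov's inequality then gives

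$$\mathrm P\{\mathcal G_{k,n}^c\}\le\mathrm e^{-n\eta^2}+(1+\eta)^{n-1}\mathrm e^{-n\eta}.$$

Summed over $n\ge1$, the right-hand side equals $(\mathrm e^{\eta^2}-1)^{-1}+(\mathrm e^\eta-1-\eta)^{-1}\le3/\eta^2$. ∎

The second estimate is the core of the proof. It bounds the odds against a posterior sample landing near the true mean.

**Lemma 3** *For $\epsilon>0$, let $p_n:=\int_{B(\boldsymbol\mu_1,3\epsilon)}\rho_{1,n}(\boldsymbol m)\,d\boldsymbol m$. Then*

$$\sum_{n\ge3}\mathbb E\left\{\frac{1-p_n}{p_n}\right\}\le\frac{\sigma_1^2}{\epsilon^2}+\frac{4\sigma_1^4}{\epsilon^4}.$$

*Proof:* Dividing the outcomes, $\boldsymbol\mu_1$ and $\epsilon$ by $\sigma_1$ leaves $p_n$ unchanged, so assume $\sigma_1=1$. Drop the subscripts of $\boldsymbol\mu,\bar{\boldsymbol x},S,D$, and put $a:=n\epsilon^2$ and $Y:=nD^2$.

*Case $D\le2\epsilon$.* Here $B(\bar{\boldsymbol x},\epsilon)\subset B(\boldsymbol\mu,3\epsilon)$, so (4) gives

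$$\frac{1-p_n}{p_n}\le\frac1{(1+a/S)^{n-2}-1}.$$

For $n=3$ the right-hand side is $S/a$, whose mean is $2/(3\epsilon^2)$. For $n\ge4$, keep only the quadratic term of the binomial expansion. This bounds the right-hand side by $\binom{n-2}{2}^{-1}S^2/a^2$, and $\mathbb E\{S^2\}=n(n-1)\le n^2$. The total contribution of this case is therefore at most

$$\frac1{\epsilon^2}+\frac1{\epsilon^4}\sum_{n\ge4}\frac2{(n-2)(n-3)}=\frac1{\epsilon^2}+\frac2{\epsilon^4}.\tag{5}$$

*Case $D>2\epsilon$.* Let $\boldsymbol z$ be the point at distance $2\epsilon$ from $\boldsymbol\mu$ on the segment from $\boldsymbol\mu$ to $\bar{\boldsymbol x}$. The disc $B(\boldsymbol z,\epsilon)$ lies in $B(\boldsymbol\mu,3\epsilon)$, and each of its points $\boldsymbol m$ satisfies

$$n\|\boldsymbol m-\bar{\boldsymbol x}\|^2\le n(D-\epsilon)^2\le Y-a.$$

Multiplying the resulting lower bound on the density (3) by the area $\pi\epsilon^2$, we get

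$$p_n\ge\frac{a(n-2)\,S^{n-2}}{(S+Y-a)^{n-1}}.$$

Now integrate the reciprocal against (2) over the region $y>a$, which contains the present case. The factors $s^{n-2}$ cancel. With $u:=y-a$,

$$\mathbb E\left\{\frac{\mathbb 1\{D>2\epsilon\}}{p_n}\right\}\le\frac{\mathrm e^{-a}}{a(n-2)\,(n-2)!}\int_0^\infty\!\!\int_0^\infty(s+u)^{n-1}\mathrm e^{-(s+u)}\,ds\,du=\frac{n-1}{n-2}\cdot\frac{\mathrm e^{-n\epsilon^2}}{\epsilon^2},\tag{6}$$

because the double integral equals $\int_0^\infty w^n\mathrm e^{-w}dw=n!$. The total contribution of this case is at most $2\epsilon^{-2}\sum_{n\ge1}\mathrm e^{-n\epsilon^2}\le2/\epsilon^4$. Adding (5) completes the proof. ∎

**Remark 1** *The cancellation in (6) shows the role of the prior. A prior proportional to $(\sigma^2)^{-1-\alpha}$ would leave a factor $s^{-1-\alpha}$ in the integrand. This is integrable at zero exactly when $\alpha<0$, the threshold found in [5] for scalar arms. The flat prior has $\alpha=-1$ and leaves no factor.*

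## 5 OPTIMALITY OF THOMPSON SAMPLING

We can now prove the main result. When the best arm is unique, (8) is the statement of [2, Theorem 1].

**Theorem 1** *Under Algorithm 1, for every arm $k$ with $\Delta_k>0$, every $0<\epsilon<\Delta_k/4$ and every $T\ge1$,*

$$\mathbb E\{N_k(T)\}\le\frac{\log T}{\log\left(1+\frac{(\Delta_k-4\epsilon)^2}{\sigma_k(\sigma_k+\epsilon)}\right)}+4+\frac{3\sigma_k^2+\sigma_1^2}{\epsilon^2}+\frac{4\sigma_1^4}{\epsilon^4}.\tag{7}$$

*Consequently,*

$$\limsup_{T\to\infty}\frac{\mathbb E\{R(T)\}}{\log T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\log\left(1+\Delta_k^2/\sigma_k^2\right)}.\tag{8}$$

*Proof:* Let $\ell$ be the first term on the right of (7), and put

$$c:=\|\boldsymbol\mu_1\|-3\epsilon,\qquad\mathcal L_t:=\Big\{\max_j\|\tilde{\boldsymbol\mu}_j(t)\|<c\Big\}.$$

Consider a round $3K<t\le T$ in which arm $k$ is played, and write $n=N_k(t-1)$. Since the sample of arm $k$ has the largest norm, at least one of the following holds:

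- (a) $n-2<\ell$, or $\mathcal G_{k,n}$ fails;
- (b) $n-2\ge\ell$, $\mathcal G_{k,n}$ holds, and $\|\tilde{\boldsymbol\mu}_k(t)\|\ge c$;
- (c) $\mathcal L_t$ holds.

*Rounds of type (a).* Different plays of arm $k$ have different values of $n\ge3$. By Lemma 2, the expected number of these rounds is at most $\ell+3\sigma_k^2/\epsilon^2$.

*Rounds of type (b).* In such a round,

$$\|\tilde{\boldsymbol\mu}_k(t)-\bar{\boldsymbol x}_{k,n}\|\ge c-\|\boldsymbol\mu_k\|-\epsilon=\Delta_k-4\epsilon.$$

The first two conditions in (b) are $\mathcal F_t$-measurable. By (4), the conditional probability of (b) given $\mathcal F_t$ is thus at most

$$\left(1+\frac{(\Delta_k-4\epsilon)^2}{\sigma_k(\sigma_k+\epsilon)}\right)^{-\ell}=\frac1T.$$

The expected number of these rounds is at most $1$.

*Rounds of type (c).* We use the argument of [6]. Define the $\mathcal F_t$-measurable quantities

$$p(t):=p_{N_1(t-1)},\qquad q(t):=\mathrm P\{\|\tilde{\boldsymbol\mu}_j(t)\|<c\text{ for all }j\ne1\mid\mathcal F_t\}.$$

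Every point of $B(\boldsymbol\mu_1,3\epsilon)$ has norm at least $c$, and the samples are conditionally independent. Hence

$$\mathrm P\{\mathcal L_t\mid\mathcal F_t\}\le(1-p(t))\,q(t),\qquad\mathrm P\{k(t)=1\mid\mathcal F_t\}\ge p(t)\,q(t).$$

Since $p(t)>0$ almost surely, we may eliminate $q(t)$ to obtain

$$\sum_{t=3K+1}^T\mathrm P\{\mathcal L_t\}\le\mathbb E\left\{\sum_{t=3K+1}^T\frac{1-p(t)}{p(t)}\,\mathbb 1\{k(t)=1\}\right\}\le\sum_{n\ge3}\mathbb E\left\{\frac{1-p_n}{p_n}\right\}.$$

The last step holds because different plays of arm 1 have different values of $N_1(t-1)$. By Lemma 3, this sum is at most $\sigma_1^2/\epsilon^2+4\sigma_1^4/\epsilon^4$.

Adding the three bounds and the three initial plays gives (7). To obtain (8), insert (7) into (1), divide by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

**Remark 2** *The coefficient of $\log T$ in (7) is smooth at $\epsilon=0$. Taking $\epsilon=(\log T)^{-1/5}$ therefore bounds the regret by the right-hand side of (8) times $\log T$, plus $\mathrm O((\log T)^{4/5})$. This is the order obtained in [5] for scalar arms.*

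**Remark 3** *The ranking by norm enters only in (b) and (c), through the inequality $\big|\|\boldsymbol m\|-\|\boldsymbol m'\|\big|\le\|\boldsymbol m-\boldsymbol m'\|$. The upper bounds (7) and (8) thus remain valid when the gaps and the algorithm are defined by any 1-Lipschitz function of the mean.*

## 6 CONCLUSIONS

We have reproved the theorem of Müller and Rojas, in a finite-time form, starting only from the joint law of the sample mean and sample variance. The underestimation of the best arm, which is the laborious part of the earlier analysis, is controlled by the posterior mass of one disc. When the sample mean is accurate, the disc is centred at it and the binomial theorem suffices. Otherwise the disc is moved from the true mean towards the sample mean, and the resulting bound integrates in closed form.
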